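# Sharp Worst-Case Rates of a Piecewise Cubic Smoothing Newton Method for Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma, Nie and Liang proposed a smoothing Newton method for the nonlinear complementarity problem and stated that it converges superlinearly at solutions with nonsingular generalized Jacobian. We show that this fails without strict complementarity, and we determine the rates that hold instead. If the line search tolerances satisfy $\eta_k=O(k^{-2})$, the error at such a solution is $O(1/k)$. For every choice of the constants of the method, this order is attained, from suitable starting data, on a linear complementarity problem with a P-matrix of order 18. If $\eta_k$ has order $k^{-2p}$ with $1/2<p<1$, the sharp order is $k^{-p}$. If the Jacobian at the solution is positive definite, the convergence is R-linear for all summable tolerances, and it can be exactly linear.

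*Key words:* Nonlinear complementarity problem, Smoothing Newton method, Degenerate solution, Convergence rate, Lower bound.

## 1. Introduction

Given a continuously differentiable map $F:R^n\to R^n$, the nonlinear complementarity problem NCP($F$) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$
Its solutions are the zeros of $H(x)=\min\{x,F(x)\}$. We call a solution $x^*$ *regular* if every matrix in the generalized Jacobian $\partial_CH(x^*)$ is nonsingular. An index $i$ is *degenerate* if $x_i^*=F_i(x^*)=0$.

Jacobian smoothing methods compute Newton steps for $H$ with the Jacobian of a smooth approximation $H_\mu$. Chen, Qi and Sun [2] and Kanzow and Pieper [3] obtained superlinear convergence at regular solutions by choosing $\mu$ so that $\nabla H_\mu$ is close to the generalized Jacobian; see [4] for another approach. Ma, Nie and Liang [1] use a piecewise cubic $H_\mu$ and only keep $\mu$ below a fixed multiple of $\|H(x)\|$. Their line search is of the derivative-free type of Li and Fukushima [5] (see also [6]), with summable tolerances $\eta_k$. Theorem 4.5 of [1] asserts superlinear convergence at regular solutions, and quadratic convergence when $\nabla F$ is Lipschitzian.

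In this paper we disprove that assertion and give matching upper and lower bounds in its place. They are collected in Table 1.

**Table 1.** Worst-case behaviour of $\|x_k-x^*\|$ at a regular solution

| Hypothesis | Upper bound | Attained by |
|---|---|---|
| $\eta_k=O(k^{-2})$ | $O(1/k)$ (Theorem 4.2) | linear $F$, any $n\ge18$ (Theorem 5.1) |
| $\eta_k$ of order $k^{-2p}$, $\frac12<p<1$ | $O(k^{-p})$ (Theorem 4.2) | linear $F$, any $n\ge18$ (Theorem 5.1) |
| $\nabla F(x^*)$ positive definite | R-linear (Theorem 4.3) | linear $F$, $n=1$ (Example 1) |

The first row covers the choice $\eta_k=2^{-k}$ made in [1]. Reaching $\|H\|\le\epsilon$ may then take order $1/\epsilon$ iterations, against $O(\log\log(1/\epsilon))$ under quadratic convergence. The examples satisfy all hypotheses of [1, Theorem 4.5], and every step is a full Newton step. They use specially chosen starting points and the largest initial $\mu$ that the method allows.

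The closest negative results known to us concern the unsmoothed Newton-min method. It can cycle for P-matrices [7], and its Harker–Pang globalization can need $n$ iterations [8]. That method solves each of our examples in one step, so the slowness here is caused by the smoothing. In smooth minimization, slow Newton sequences are constructed in [9], and an $O(\epsilon^{-2})$ bound for line searches with summable tolerances is given in [10]. Those are global complexity results, whereas ours concern the asymptotic rate at a regular solution.

As to notation, $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and $|w|$ is taken componentwise. The set of diagonal matrices with entries in $[-1,1]$ is denoted by $\mathcal D$. A P-matrix is a matrix with positive principal minors. Positive definite matrices need not be symmetric. We write $a_k\asymp b_k$ if $a_k/b_k$ stays between two positive constants.

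Section 2 collects basic facts, and Section 3 recalls the algorithm. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2. Preliminaries

Put $u=x+F(x)$ and $w=x-F(x)$, so that $H(x)=\frac12(u-|w|)$. The smoothing $H_\mu$ of [1] has the components
$$h_i(x,\mu)=\frac{u_i-|w_i|}{2}-\frac{(\mu-|w_i|)_+^3}{6\mu^2}, \tag{2.1}$$
and we set $H_0=H$. (The labels of the two middle cases are interchanged in (2.4) of [1]. Formula (2.1) is the smooth function whose gradient is (2.7) of [1].) Define
$$J(x,D)=\tfrac12\big[(I+\nabla F(x))-D(I-\nabla F(x))\big],\qquad s(t)=\operatorname{sgn}(t)\big(1-(1-|t|)_+^2\big).$$
Then
$$\nabla H_\mu(x)=J(x,S),\qquad S=\operatorname{diag}(s_i)\in\mathcal D,\qquad s_i=s(w_i/\mu). \tag{2.2}$$
The set $\partial_CH(x)$ consists of the matrices $J(x,D)$ with $D\in\mathcal D$ and $D_{ii}=\operatorname{sgn}w_i$ whenever $w_i\ne0$.

**Lemma 2.1.** *For $\mu,\mu'\ge0$ we have $\|H_\mu(x)-H_{\mu'}(x)\|\le\frac{\sqrt n}{6}|\mu-\mu'|$.*

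*Proof.* With $t=|w_i|/\mu$, we have $-\partial h_i/\partial\mu=(1-t)_+^2(1+2t)/6\in[0,1/6]$. ∎

**Lemma 2.2.** *Let $\tilde u=u+(I+\nabla F(x))d$ and $\tilde w=w+(I-\nabla F(x))d$. Then $\nabla H_\mu(x)d=-H(x)$ if and only if*
$$\tilde u_i=(1-|s_i|)|w_i|+s_i\tilde w_i,\qquad i=1,\dots,n. \tag{2.3}$$

*Proof.* By (2.2) the equation reads $\tilde u-u-S(\tilde w-w)=|w|-u$, and $s_iw_i=|s_i||w_i|$. ∎

Our main example uses the Cayley transform, whose connection with P-matrices is well known (see [11]).

**Definition 2.3.** *A square matrix $C$ is admissible if $I-DC$ is nonsingular for every $D\in\mathcal D$.*

Admissibility is preserved by diagonal similarity. Since $\mathcal D$ is compact, it is also preserved by small perturbations.

**Lemma 2.4.** *Let $C$ be admissible, $M=(I-C)(I+C)^{-1}$ and $F(x)=Mx$. Then $M$ is a P-matrix, $x=\frac12(I+C)u$ and $w=Cu$. All matrices $\nabla H_\mu(x)$ are nonsingular, $\|H\|$ has bounded level sets, and $x^*=0$ is the only solution and is regular.*

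*Proof.* We have $I+M=2(I+C)^{-1}$ and $I-M=2C(I+C)^{-1}$. This gives the formulas for $x$ and $w$, and shows that $J(x,D)=(I-DC)(I+C)^{-1}$ is nonsingular on $\mathcal D$. Its determinant equals 1 at $D=-I$, so it is positive on $\mathcal D$. Its values at the other vertices of $\mathcal D$ are the principal minors of $M$. Finally, $H(x)=J(x,D)x$ for $D=\operatorname{diag}(\operatorname{sgn}w_i)$, so $\|H(x)\|\ge c\|x\|$ for some $c>0$. ∎

## 3. Algorithm

The constants of the method are
$$\rho_1,\rho_2\in(0,1),\qquad \sigma_1,\sigma_2>0,\qquad 0<\gamma\sqrt n<\min\{\tfrac13,\rho_2\}, \tag{3.1}$$
together with a positive summable sequence $\{\eta_k\}$.

**Algorithm 3.1** ([1]).

(S.0) Take $x_0\in R^n$ and $0<\mu_0\le\frac\gamma2\|H(x_0)\|$, and put $k=0$.

(S.1) Stop if $H(x_k)=0$. Otherwise compute $d_k$ from $\nabla H_{\mu_k}(x_k)d_k=-H(x_k)$.

(S.2) Put $\lambda_k=1$ and skip (S.3) if
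$$\|H_{\mu_k}(x_k+d_k)\|\le\rho_2\|H_{\mu_k}(x_k)\|-\sigma_1\|d_k\|^2. \tag{3.2}$$

(S.3) Take as $\lambda_k$ the largest $\lambda\in\{1,\rho_1,\rho_1^2,\dots\}$ with
$$\|H_{\mu_k}(x_k+\lambda d_k)\|\le\|H_{\mu_k}(x_k)\|-\sigma_2\|\lambda d_k\|^2+\eta_k. \tag{3.3}$$

(S.4) Put $x_{k+1}=x_k+\lambda_kd_k$.

(S.5) Put $\mu_{k+1}=\min\{\frac\gamma2\|H(x_{k+1})\|,\frac12\mu_k\}$ if (3.2) holds or $\gamma\|H(x_{k+1})\|\le\mu_k$. Otherwise put $\mu_{k+1}=\mu_k$. Increase $k$ by one and return to (S.1).

**Remark 3.2.** Write
$$r_k=\|H(x_k)\|,\qquad \varphi_k=\|H_{\mu_k}(x_k)\|,\qquad V_k=\varphi_k+\tfrac{\sqrt n}{6}\mu_k .$$
By (S.0) and (S.5), $\mu_k$ is nonincreasing and $\mu_k\le\gamma r_k$. Lemma 2.1 and (3.1) then give
$$\|H_{\mu_k}(x_k)-H(x_k)\|\le\tfrac1{18}r_k,\qquad \varphi_k\ge\tfrac{17}{18}r_k,\qquad r_k\le V_k\le\tfrac{10}9r_k. \tag{3.4}$$
Lemma 2.1 also gives $V_{k+1}\le\|H_{\mu_k}(x_{k+1})\|+\frac{\sqrt n}6\mu_k$. Hence, whichever test accepts the step,
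$$V_{k+1}\le V_k-\min\{\sigma_1,\sigma_2\}\|x_{k+1}-x_k\|^2+\eta_k. \tag{3.5}$$

## 4. Convergence Analysis

Throughout this section we make the following assumption.

**Assumption R.** Algorithm 3.1 generates an infinite sequence $\{x_k\}$, and one of its accumulation points is a regular solution $x^*$.

Assumption A of [1] requires a certain level set of $\|H\|$ to be bounded and $\nabla H_\mu$ to be nonsingular on it. Under that assumption accumulation points are solutions [1, Theorem 4.4]. Thus Assumption R covers every infinite run considered in [1, Theorem 4.5]. We write $G=\nabla F(x^*)$ and $J_k=\nabla H_{\mu_k}(x_k)$, and denote the set of degenerate indices by $\beta$.

**Lemma 4.1.** *Under Assumption R, $x_k\to x^*$ and $\inf_k\lambda_k>0$, and*
$$\|x_k-x^*\|\asymp\|d_k\|\asymp r_k\asymp\mu_k. \tag{4.1}$$
*Moreover, with $w$ and $S$ evaluated at $(x_k,\mu_k)$,*
$$J_k(x_k+d_k-x^*)=\tfrac12(|w|-Sw)+o(r_k). \tag{4.2}$$

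*Proof.* By (3.5), $V_k$ converges and $x_{k+1}-x_k\to0$. A subsequence of $r_k$ tends to zero, so (3.4) gives $r_k\to0$, and hence $\mu_k\to0$.

For $x$ near $x^*$, linearize at $x^*$ the pieces of $H$ that are active at $x$. This gives $H(x)=B(x)(x-x^*)+o(\|x-x^*\|)$ with $B(x)\in\partial_CH(x^*)$. That set is compact and consists of nonsingular matrices. Hence $\|H(x)\|\asymp\|x-x^*\|$ on a ball about $x^*$ of some radius $2\varrho$. For large $k$, the inequality $\|x_k-x^*\|\le\varrho$ puts $x_{k+1}$ in this ball, and then $\|x_{k+1}-x^*\|=O(r_{k+1})$ is again at most $\varrho$. Therefore $x_k\to x^*$ and $\|x_k-x^*\|\asymp r_k$.

Let $u^*,w^*$ be the values of $u,w$ at $x^*$. For large $k$ and $i\notin\beta$ we have $|w_i|>\mu_k$ and $s_i=\operatorname{sgn}w_i^*$. Thus $J_k$ is within $o(1)$ of $\partial_CH(x^*)$. So $J_k$ and $J_k^{-1}$ are bounded, and $\|d_k\|\asymp r_k$. Since $u^*=|w^*|=Sw^*$,
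$$J_k(x_k-x^*)=\tfrac12\big[u-u^*-S(w-w^*)\big]+o(r_k)=\tfrac12(u-Sw)+o(r_k).$$
Adding $J_kd_k=-\frac12(u-|w|)$ proves (4.2). The entries of $|w|-Sw$ lie in $[0,\mu_k]$. Hence there are $C_1>0$ and $\epsilon_k\to0$ with
$$\|H(x_k+d_k)\|\le C_1\mu_k+\epsilon_kr_k. \tag{4.3}$$

Next we show that $\chi_k=r_k/\mu_k$ is bounded. By (S.5),
$$\chi_{k+1}\le\max\{2/\gamma,\ 2r_{k+1}/\mu_k\}.$$
By (4.3), (3.4) and Lemma 2.1, there is $Q\ge4C_1$ such that (3.2) holds whenever $k$ is large and $\chi_k\ge Q$. In that case $2r_{k+1}/\mu_k\le2C_1+2\epsilon_k\chi_k\le\chi_k$. If $\chi_k<Q$, then $2r_{k+1}/\mu_k$ is bounded by a constant, because $r_{k+1}=O(r_k)$. So $\chi_k$ is bounded. As $\chi_k\ge1/\gamma$, (4.1) follows.

Finally, $s$ is Lipschitzian and $\|d_k\|=O(\mu_k)$. Hence
$$\|\nabla H_{\mu_k}(x_k+\lambda d_k)-J_k\|\le O(\lambda)+o(1)$$
uniformly for $\lambda\in[0,1]$. By (3.4),
$$\|H_{\mu_k}(x_k)-\lambda H(x_k)\|\le(1-\lambda)\varphi_k+\tfrac1{18}\lambda r_k\le\varphi_k-\tfrac89\lambda r_k .$$
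Consequently
$$\|H_{\mu_k}(x_k+\lambda d_k)\|\le\varphi_k-\lambda r_k\big(\tfrac89-O(\lambda)-o(1)\big).$$
Since $\|d_k\|^2=o(r_k)$, there is $\bar\lambda\in(0,1]$ such that (3.3) holds for all $\lambda\le\bar\lambda$ and all large $k$. Then $\lambda_k\ge\rho_1\bar\lambda$. ∎

**Theorem 4.2.** *Under Assumption R, $\sum_k\|x_k-x^*\|^2<\infty$. If in addition $\eta_k=O(k^{-2p})$ with $\frac12<p\le1$, then $\|x_k-x^*\|=O(k^{-p})$.*

*Proof.* By (3.4) and Lemma 4.1, $V_k\asymp\|x_k-x^*\|\asymp\|x_{k+1}-x_k\|$. So (3.5) gives $c>0$ with
$$V_{k+1}\le V_k-cV_k^2+\eta_k .$$
Summation proves the first statement.

Suppose $\eta_k\le Ak^{-2p}$ for $k\ge1$. Choose $B>0$ with $cB^2\ge A+B$, and put $Z_j=Bj^{-p}$. Since $p\le1$,
$$Z_j-cZ_j^2+Aj^{-2p}\le Bj^{-p}-Bj^{-p-1}\le Z_{j+1}.$$
Choose $j_0$ with $Z_{j_0}\le1/(2c)$, and then $k_0\ge j_0$ with $V_{k_0}\le Z_{j_0}$. The function $V-cV^2$ increases on $[0,1/(2c)]$, and $\eta_{k_0+i}\le A(j_0+i)^{-2p}$. By induction, $V_{k_0+i}\le Z_{j_0+i}$ for all $i\ge0$. ∎

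Under a monotonicity condition at $x^*$ the tolerances no longer matter. Let
$$T=\{\zeta\in R^n:\ \zeta_i=0\text{ if }F_i(x^*)>0,\quad (G\zeta)_i=0\text{ if }x_i^*>0\}.$$
The next proof uses a potential that is concave in $w_i^2$, a device familiar from iteratively reweighted least squares [12].

**Theorem 4.3.** *Let Assumption R hold. Suppose that there are weights $\omega_i>0$ such that*
$$\sum_{i\in\beta}\omega_i\zeta_i(G\zeta)_i>0\qquad\text{for all }\zeta\in T\setminus\{0\}. \tag{4.4}$$
*Then $x_k\to x^*$ R-linearly. In particular, this is so if $G$ is positive definite.*

*Proof.* Call iteration $k$ *idle* if $\mu_{k+1}=\mu_k$. Every other iteration at least halves $\mu_k$. By (4.1), it suffices to bound the number of consecutive idle iterations. We may assume that there are infinitely many idle iterations.

In an idle iteration (3.2) fails. By Lemma 2.1, (3.4) and $\gamma\sqrt n<\rho_2$, for large idle $k$ we get
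$$\|H(x_k+d_k)\|\ge\big(\tfrac{17}{18}-\tfrac16\big)\rho_2r_k-\sigma_1\|d_k\|^2\ge\tfrac12\rho_2r_k .$$
So the vectors $\zeta^k=(x_k+d_k-x^*)/\mu_k$ satisfy $\|\zeta^k\|\asymp1$ along these $k$. The entries of $|w|-Sw$ outside $\beta$ vanish for large $k$. By (4.2), all accumulation points of the $\zeta^k$ therefore lie in $T\setminus\{0\}$.

For $i\in\beta$, in the notation of Lemma 2.2,
$$\tilde u_i^2-\tilde w_i^2=4(x_k+d_k)_i\,\big(F(x_k)+\nabla F(x_k)d_k\big)_i=4\mu_k^2\big(\zeta_i^k(G\zeta^k)_i+o(1)\big).$$
By (4.4), there is $c>0$ such that for all large idle $k$
$$\sum_{i\in\beta}\omega_i(\tilde u_i^2-\tilde w_i^2)\ge c\mu_k^2. \tag{4.5}$$
On the other hand, (2.3) and the convexity of the square give
$$\tilde u_i^2-\tilde w_i^2\le(1-|s_i|)(w_i^2-\tilde w_i^2). \tag{4.6}$$

Define
$$E_\mu(x)=\sum_{i\in\beta}\omega_i\int_0^{w_i(x)^2}\big(1-\sqrt y/\mu\big)_+^2\,dy .$$
The integrand is nonincreasing and equals $1-|s_i|$ at $y=w_i^2$. For $i\in\beta$, both $w_i$ and $\tilde w_i$ are $O(\mu_k)$, and $w_i(x_{k+1})=(1-\lambda_k)w_i+\lambda_k\tilde w_i+o(\mu_k)$. Using (4.6) and (4.5) in the last step, we obtain
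$$\begin{aligned}
E_{\mu_k}(x_{k+1})-E_{\mu_k}(x_k)&\le\sum_{i\in\beta}\omega_i(1-|s_i|)\big(w_i(x_{k+1})^2-w_i^2\big)\\
&\le\lambda_k\sum_{i\in\beta}\omega_i(1-|s_i|)(\tilde w_i^2-w_i^2)+o(\mu_k^2)\\
&\le-(c\lambda_k-o(1))\mu_k^2 .
\end{aligned}$$
Since $\inf\lambda_k>0$ and $0\le E_\mu\le\mu^2\sum_i\omega_i$, the number of consecutive idle iterations is bounded.

If $G$ is positive definite, take $\omega_i=1$. On $T$, the sum in (4.4) is then $\zeta^TG\zeta$. ∎

**Remark 4.4.** If $\beta=\emptyset$, the first term on the right of (4.2) eventually vanishes. Then (3.2) holds for large $k$, and the convergence is superlinear as stated in [1]. The proof in [1] breaks down at the claim that the vectors $g_i(x,\mu)$ of its formula (3.11) belong to $\partial h_i(x)$. This claim fails when $0<|w_i|<\mu$ and $\nabla F_i(x)\ne e_i$. At a degenerate index the rule (S.5) does not exclude that situation, however large $k$ is.

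## 5. Worst-Case Examples

We first show that the linear rate of Theorem 4.3 cannot be replaced by a superlinear one.

**Example 1.** Let $n=1$, $F(x)=(1+\gamma/4)x$, $0<x_0\le\rho_2/(2\sigma_1)$ and $\mu_0=\gamma x_0/2$. Suppose that $0<x_k\le x_0$ and $\mu_k=\gamma x_k/2$. Then $H(x_k)=x_k$, $w/\mu_k=-\frac12$ and $J_k=1+\gamma/32$. Hence $x_k+d_k=\gamma x_k/(32+\gamma)$, and
$$|H_{\mu_k}(x_k+d_k)|\le\max\{x_k+d_k,\ \mu_k/6\}\le\rho_2x_k/12,\qquad \sigma_1d_k^2\le\rho_2x_k/2 .$$
By (3.4), the test (3.2) holds, and $\mu_{k+1}=\gamma x_{k+1}/2$. Therefore
$$x_k=\Big(\frac{\gamma}{32+\gamma}\Big)^kx_0\qquad\text{for all }k .$$

The rest of this section proves that Theorem 4.2 is sharp.

**Theorem 5.1.** *Let $n\ge18$ and $\frac12<p\le1$, and let the constants satisfy (3.1). If $p<1$, assume that $\inf_k(k+1)^{2p}\eta_k>0$. There are a P-matrix $M\in R^{n\times n}$ and a vector $\hat x$, depending only on $n,p,\gamma,\rho_2$, with the following properties.*

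*(i) The map $F(x)=Mx$ satisfies Assumption A of [1], and its only solution $x^*=0$ is regular.*

*(ii) For every sufficiently small $\mu_0>0$, the point $x_0=\mu_0\hat x$ satisfies $\mu_0=\frac\gamma2\|H(x_0)\|$. Algorithm 3.1 started from $(x_0,\mu_0)$ has $\lambda_k=1$ for all $k$, and*
$$\|x_k-x^*\|\asymp(k+1)^{-p}.$$

For $p=1$ the tolerances are arbitrary, so making them smaller does not remove the lower bound.

We split $R^{18}$ into six blocks of three coordinates. Blocks 1–3 pass an amplitude $a$ around a cycle of length three. Each block loses part of it through the smoothing, but the losses are polynomial and can be cancelled exactly by Richardson extrapolation. Block 4 carries a much smaller amplitude $b$, which slowly drains $a$. Blocks 5 and 6 keep the residual, and hence $\mu$, large compared with $a$. They also supply a feedback that vanishes along the iterates and makes $M$ a P-matrix.

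Indices $j$ within a block are taken modulo 3, and $\Pi e_j=e_{j+1}$ is the cyclic shift. We fix $\varepsilon=1/100$.

**Lemma 5.2.** *Suppose that $g,v,\delta\in R^3$ satisfy, for all $j$,*
$$v_{j+1}=g_j-\varepsilon(\delta_j+\delta_{j-1}),\qquad |g_j|\le|v_j|,\qquad|\delta_j-g_{j+1}|\le|g_j-g_{j+1}|.$$
*Then $g=v=\delta=0$.*

*Proof.* It suffices to show that $g=0$. Otherwise normalize so that $\max_j|g_j|=1$. Then $|\delta_j|\le3$ and $|g_{j+1}|\le|g_j|+6\varepsilon$. Hence $|g_j|\ge1-12\varepsilon$ and $g_j^2\ge1-24\varepsilon$ for all $j$. Put $\Sigma=\sum_j\delta_j(g_j+g_{j+1})$. From
$$0\le\|v\|^2-\|g\|^2\le-2\varepsilon\Sigma+108\varepsilon^2$$
we get $\Sigma\le54\varepsilon$. The third hypothesis gives
$$\Sigma\ge\sum_jg_{j+1}(g_j+g_{j+1})-\sum_j|g_j^2-g_{j+1}^2| .$$
The first sum equals $\frac12\|g\|^2+\frac12(\sum_jg_j)^2$, which is at least $\frac32-24\varepsilon$. The second equals $2(\max_j g_j^2-\min_j g_j^2)\le48\varepsilon$. Thus $\frac32\le126\varepsilon$, a contradiction. ∎

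For $0\le\theta\le\frac12$, let $(\pi_1,\pi_2,\pi_3)=(\theta,1,2)$ and
$$c_1=\frac2{(1-\theta)(2-\theta)},\qquad c_2=-\frac{2\theta}{1-\theta},\qquad c_3=\frac\theta{2-\theta}.$$
These weights recover the value at zero of a quadratic polynomial from its values at $\pi_1,\pi_2,\pi_3$. Hence
$$\sum_{\nu=1}^3c_\nu(1-\pi_\nu t)^2=1\qquad\text{for all }t. \tag{5.1}$$
Let $K_\theta$ be the matrix of the linear map $(U^1,\dots,U^6)\mapsto(W^1,\dots,W^6)$ on $(R^3)^6$ defined by
$$\begin{aligned}
&\delta=U^5+\Pi^TU^1,\qquad\delta'=U^6+\Pi^T(U^1+U^4),\\
&W^1=W^2=W^3=\Pi\big[c_1U^1+c_2U^2+c_3U^3-\theta U^4-\varepsilon(I+\Pi)\delta\big],\\
&W^4=\Pi\big[U^4-\varepsilon(I+\Pi)\delta'\big],\\
&W^5=(I-\Pi^T)U^1,\qquad W^6=(I-\Pi^T)(U^1+U^4).
\end{aligned} \tag{5.2}$$

**Lemma 5.3.** *$K_\theta$ is admissible for all sufficiently small $\theta>0$.*

*Proof.* By continuity it is enough to treat $\theta=0$, where $(c_1,c_2,c_3)=(1,0,0)$. Let $U=DK_0U$ with $D\in\mathcal D$, so that $|U|\le|W|$. Lemma 5.2 applies to $(g,v,\delta)=(U^1,W^1,\delta)$ and shows that these vectors vanish. It follows that $U^2=U^3=U^5=0$. Since $U^1=0$, Lemma 5.2 now applies to $(U^4,W^4,\delta')$, and gives $U^4=U^6=0$. ∎

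Fix such a $\theta$. For constants $L,\Lambda>0$ to be chosen below, put $\pi_4=\Lambda$, $\pi_5=\pi_6=L$ and
$$P=\operatorname{diag}(\pi_1I_3,\dots,\pi_6I_3),\qquad C=PK_\theta P^{-1},\qquad M=(I-C)(I+C)^{-1}.$$
If $n>18$, we border $C$ with zero rows and columns before forming $M$, and set all extra coordinates to zero. The matrix $C$ is admissible for all $L$ and $\Lambda$, so Lemma 2.4 proves part (i) of Theorem 5.1. A point $x$ is determined by $u=PU$, and then $w=PW$.

For $a,b\ge0$ and $m>0$, define
$$X_\nu=a\Big(1-\frac{\pi_\nu a}m\Big)^2\ \ (\nu=1,2,3),\qquad X_4=b'=b\Big(1-\frac{\Lambda b}m\Big)^2,\qquad a'=a-\theta b'.$$
Let $z_j(a,b,m)$ be the point with
$$U^\nu=X_\nu e_j\ \ (\nu\le4),\qquad U^5=-X_1e_{j-1},\qquad U^6=-(X_1+X_4)e_{j-1}. \tag{5.3}$$
At this point $\delta=\delta'=0$. By (5.1) and (5.2),
$$\begin{aligned}
&W^1=W^2=W^3=a'e_{j+1},\qquad W^4=b'e_{j+1},\\
&W^5=X_1(e_j-e_{j-1}),\qquad W^6=(X_1+X_4)(e_j-e_{j-1}).
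\end{aligned} \tag{5.4}$$

**Lemma 5.4.** *Suppose that*
$$0\le2a'\le\mu,\qquad\Lambda b'\le\mu,\qquad LX_1\ge\mu. \tag{5.5}$$
*Then the full Newton step with parameter $\mu$ leads from $z_j(a,b,m)$ to $z_{j+1}(a',b',\mu)$.*

*Proof.* The Newton equation has a unique solution. So it suffices to check (2.3) with $(u,w)$ taken at the first point and $(\tilde u,\tilde w)$ at the second.

Consider blocks 1–4. At position $j+1$ we have $0\le w_i\le\mu$ and $\tilde w_i=0$. There (2.3) requires $\tilde u_i=w_i(1-w_i/\mu)^2$, which is the value given by (5.3). At the other two positions $w_i=0$, and (2.3) requires $\tilde u_i=0$, which also holds.

In blocks 5 and 6 we have $s_i=1$ at position $j$, $s_i=-1$ at position $j-1$, and $w_i=0$ at position $j+1$. The requirements are $\tilde u_i=\tilde w_i$, $\tilde u_i=-\tilde w_i$ and $\tilde u_i=0$, respectively. They follow from (5.3) and (5.4) with $j+1$ in place of $j$. ∎

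To follow the tests of the algorithm, define
$$N(t,y)=\|H(z_j(t,y,1))\|,\qquad\Phi(t,y,m)=\|H_1(z_j(t,y,m))\|,$$
where $H_1$ is the smoothing with $\mu=1$. These functions do not depend on $j$. By homogeneity,
$$\|H(z_j(a,b,\mu))\|=\mu N\Big(\frac a\mu,\frac b\mu\Big),\qquad\|H_\mu(z_j(a,b,m))\|=\mu\,\Phi\Big(\frac a\mu,\frac b\mu,\frac m\mu\Big). \tag{5.6}$$

**Lemma 5.5.** *There are $L,\tau>0$ with the following property. For every $\Lambda>0$ there is $\bar y>0$ such that, for $(t,y,m)$ in the box $\mathcal B=[\tau/2,3\tau]\times[0,\bar y]\times[1,3]$:*

*(a) (5.5) holds for $(a,b,\mu)=(t,y,1)$, and $N,\Phi$ are smooth and positive;*

*(b) $\gamma N(\tau,0)=1$, and $\partial_tN$, $\partial_t\Phi$, $\partial_m\Phi$ are positive;*

*(c) $\Phi(t,y,1)>\rho_2\Phi(t,y,m)$.*

*Proof.* First let $y=0$, in which case $\Lambda$ plays no role. Put $\xi_0=\sqrt{2/5}/\gamma$, which exceeds 6 by (3.1). Consider $t=\xi/L$ with $\xi\in[\xi_0/3,4\xi_0]$ and $m\in[1,3]$, and let $L\to\infty$. Then $LX_1\to\xi>2$, so $0<2t<1<LX_1$ for large $L$. From (2.1), (5.3) and (5.4),
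$$N(t,0)^2=\tfrac52L^2X_1^2+\tfrac14\sum_{\nu=1}^3\pi_\nu^2(X_\nu^2+t^2)\qquad(\text{with }m=1),$$
$$\Phi(t,0,m)^2=\tfrac52L^2X_1^2+\sum_{\nu=1}^3\Big[\Big(\frac{\pi_\nu X_\nu}2-\frac16\Big)^2+\Big(\frac{\pi_\nu t}2+\frac{(1-\pi_\nu t)^3}6\Big)^2\Big]+\frac{n-10}{36}.$$
Uniformly in $\xi$ and $m$, we have $N^2\to\frac52\xi^2$ and $\Phi^2\to\frac52\xi^2+\frac{n-4}{36}$. The first limit yields a root $\tau$ of $\gamma N(\cdot,0)=1$ with $L\tau\to\xi_0$, so that $[\tau/2,3\tau]$ lies in the range considered. The second limit is independent of $m$, which gives (c) at $y=0$ for large $L$.

For $\nu\le3$ we have $\partial_tX_\nu=1+O(1/L)$ and $\partial_mX_\nu=2\pi_\nu t^2m^{-2}(1+O(1/L))$. Hence
$$\partial_t(N^2)=5L\xi+O(1),\qquad\partial_t(\Phi^2)=5L\xi+O(1),\qquad\partial_m(\Phi^2)=\frac{2t^2}{m^2}\big(5\theta L\xi+O(1)\big).$$
All three are positive for large $L$. Fix such an $L$.

Given $\Lambda$, the inequalities (5.5) persist for small $y\ge0$. Where they hold, $N^2$ and $\Phi^2$ are polynomials in $t$, $y$ and $1/m$. The remaining strict inequalities therefore extend to small $y$ by compactness. ∎

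We now complete the definition of $M$ by setting
$$q=1+\frac1p\ge2,\qquad\Lambda=\frac{\theta q\ln2}{2\tau}. \tag{5.7}$$
After reducing $\bar y$, the equation $\gamma N(t,y)=1$ has a unique root $t=\tau(y)$ in $[\tau/2,3\tau]$, and $|\tau(y)-\tau|\le C_\tau y$ for a constant $C_\tau$. On this interval, $\gamma N(t,y)\le1$ if and only if $t\le\tau(y)$.

For $k\ge-1$, write $t_k=a_k/\mu_k$ and $y_k=b_k/\mu_k$, and consider the recursion
$$b_{k+1}=b_k(1-\Lambda y_k)^2,\qquad a_{k+1}=a_k-\theta b_{k+1},\qquad
\mu_{k+1}=\begin{cases}\frac\gamma2N(t_k,y_k)\mu_k,&t_k\le\tau(y_k),\\ \mu_k,&t_k>\tau(y_k).\end{cases} \tag{5.8}$$
We start it with a small $y_{-1}>0$, with $t_{-1}=\tau(y_{-1})$, and with $\mu_{-1}=2\mu_0$. By homogeneity, $t_k$, $y_k$ and $\mu_k/\mu_0$ do not depend on $\mu_0$.

**Lemma 5.6.** *If $y_{-1}$ is small enough, then (5.8) is defined for all $k$, and for $k\ge0$*
$$\tfrac34\tau\le t_k\le\tfrac52\tau,\qquad0<y_k\le3y_{-1},\qquad1\le\mu_{k-1}/\mu_k\le3, \tag{5.9}$$
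$$y_k\asymp(\mu_k/\mu_0)^{q-1},\qquad\mu_k/\mu_0\asymp(k+1)^{-p}. \tag{5.10}$$

*Proof.* The constants in the $O$-terms below are independent of $y_{-1}$. Call $l$ a *reset* if $t_l\le\tau(y_l)$. Suppose that $l$ is a reset with
$$|t_l-\tau|\le(2C_\tau+1)y_l,\qquad 0<y_l\le y_{-1}. \tag{5.11}$$
This is true for $l=-1$. Then $\gamma N(t_l,y_l)=1+O(y_l)$, so
$$\mu_{l+1}=\tfrac12\mu_l(1+O(y_l)),\qquad t_{l+1}=2\tau+O(y_l),\qquad y_{l+1}=2y_l(1+O(y_l)). \tag{5.12}$$
From $l+1$ up to the next reset, $\mu_k$ is constant, $y_k$ decreases, and $t_k-t_{k+1}=\theta y_{k+1}$. By (5.7),
$$\ln\frac{y_k}{y_{k+1}}=2\Lambda y_{k+1}(1+O(y_l))=\frac{q\ln2}\tau\,(t_k-t_{k+1})(1+O(y_l)). \tag{5.13}$$
The decrements of $t_k$ are $O(y_l)$, so $t_k$ cannot fall below $3\tau/4$ before a reset occurs. Summing (5.13) shows that meanwhile $y_k$ stays above a positive multiple of $y_l$. The decrements are thus bounded below, and a next reset $l'>l+1$ exists.

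At this reset,
$$t_{l'}\le\tau(y_{l'}),\qquad t_{l'}+\theta y_{l'}>\tau(y_{l'-1}),\qquad y_{l'-1}\le2y_{l'} .$$
These imply the first inequality of (5.11) for $l'$. In particular $t_{l+1}-t_{l'}=\tau+O(y_l)$. Summing (5.13) and using (5.12), we get
$$y_{l'}=2^{1-q}y_l(1+O(y_l)),\qquad\mu_{l'}=\tfrac12\mu_l(1+O(y_l)). \tag{5.14}$$
Since $q\ge2$, we have $y_{l'}\le\frac23y_l$. So (5.11) holds at every reset by induction, and (5.9) follows.

By (5.14), the quotient $y_k/\mu_k^{q-1}$ changes by a factor $1+O(y_l)$ from one reset to the next. The sum of the $y_l$ over all resets is at most $3y_{-1}$. Between resets the quotient varies by a bounded factor. This proves the first relation in (5.10).

For the second relation we may take $\mu_0=1$. Then $a_k\asymp\mu_k\asymp a_{k+1}$ and $a_k-a_{k+1}=\theta b_{k+1}\asymp a_k^q$. By the mean value theorem, $a_{k+1}^{1-q}-a_k^{1-q}\asymp1$. Hence $a_k^{1-q}\asymp k+1$, and $1/(q-1)=p$. ∎

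*Proof of Theorem 5.1(ii).* Using (5.8), define
$$x_{k+1}=z_k(a_k,b_k,\mu_k),\qquad k\ge-1 .$$
Then $x_0=\mu_0\hat x$ with $\hat x=2z_{-1}(t_{-1},y_{-1},1)$, and $\|H(x_0)\|=2\mu_0/\gamma$ by (5.6). We show that Algorithm 3.1 maps $(x_k,\mu_k)$ to $(x_{k+1},\mu_{k+1})$ for each $k\ge0$.

Put $m_k=\mu_{k-1}/\mu_k$. By (5.8) and (5.9),
$$\frac{a_{k-1}}{\mu_k}=t_k+\theta y_k,\qquad y_k':=\frac{b_{k-1}}{\mu_k}=y_k+O(y_k^2).$$
If $y_{-1}$ is small, both $(t_k+\theta y_k,y_k',m_k)$ and $(t_k,y_k,1)$ lie in $\mathcal B$. Lemmas 5.4 and 5.5(a) then give $x_k+d_k=x_{k+1}$. By (5.6),
$$\|H_{\mu_k}(x_k)\|=\mu_k\Phi(t_k+\theta y_k,y'_k,m_k),\qquad\|H_{\mu_k}(x_k+d_k)\|=\mu_k\Phi(t_k,y_k,1).$$

The inequalities in Lemma 5.5(b) and (c) hold with uniform margins on the compact box $\mathcal B$. We can therefore fix $y_{-1}$ so small that two conclusions hold for all $k$. First, by (c), the test (3.2) fails. Second, by (b) and $m_k\ge1$,
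$$\|H_{\mu_k}(x_k)\|-\|H_{\mu_k}(x_k+d_k)\|\ge\mu_k\Big(\theta y_k\min_{\mathcal B}\partial_t\Phi-O(y_k^2)\Big)\ge c\,\mu_ky_k ,$$
with $c>0$ independent of $k$ and $\mu_0$.

By (5.3) and (5.9), $\|x_k\|\asymp\mu_k$ and $\|d_k\|\le C_2\mu_k$, again with constants independent of $\mu_0$. So (3.3) accepts $\lambda=1$ provided that
$$\sigma_2C_2^2\mu_k^2\le c\,\mu_ky_k+\eta_k. \tag{5.15}$$
If $p=1$, then $q=2$ and (5.10) gives $\mu_ky_k\asymp\mu_k^2/\mu_0$. If $p<1$, then $\mu_k^2\asymp\mu_0^2(k+1)^{-2p}=O(\mu_0^2\eta_k)$. In both cases (5.15) holds for all $k$ once $\mu_0$ is small enough. Hence $\lambda_k=1$.

Finally, (3.2) fails and $\|H(x_{k+1})\|=\mu_kN(t_k,y_k)$, so (S.5) produces exactly the value $\mu_{k+1}$ in (5.8). The algorithm thus generates the sequence defined above, and $\|x_k\|\asymp\mu_k\asymp(k+1)^{-p}$ by (5.10). ∎

**Remark 5.7.** The exponent 2 in the first statement of Theorem 4.2 cannot be lowered. Given $0<\kappa<2$, choose $p\in(\frac12,1]$ with $p\kappa\le1$, and let $\eta_k=(k+1)^{-2p}$. The run in Theorem 5.1 then has $\sum_k\|x_k-x^*\|^\kappa=\infty$.

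**Remark 5.8.** Theorem 5.1 is a worst-case statement in exact arithmetic. We do not claim that its runs are typical or that the dimension 18 is minimal. The identity (5.1) depends on the polynomial pieces of the smoothing function of [1], so the construction does not carry over as it stands to analytic smoothings such as the one in [6].
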